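# Limits of continuous surrogates for computing strongly orthogonal decompositions of tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** The strongly orthogonal rank of a real tensor is the least number of nonzero entries that it can have after an orthogonal change of basis in each mode. To compute short decompositions, one replaces this count by a continuous surrogate such as the $l_1$-norm. We ask how well the best of all continuous surrogates performs when it is minimized globally and judged by its longest minimizer. A surrogate that is exact on a whole tensor space exists if and only if at most two dimensions exceed one. For $n\times\cdots\times n$ tensors of fixed order $k\ge3$ and full multilinear rank, the least possible worst-case ratio of the returned length to the strongly orthogonal rank is $\Theta(n^{(k-1)/2})$. This is the square root of the trivial ratio, and a trimmed $l_1$-norm attains this order. The lower bound assumes only continuity and uses no complexity hypothesis. In the same setting, the $l_1$-norm and the usual separable concave penalties have ratio $\Theta(n^{k-1})$. For each of them, there is a tensor of strongly orthogonal rank at most $4n$ for which every global minimizer has $\Omega(n^k)$ nonzero entries.

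**Keywords** Strongly orthogonal rank · Continuous surrogate · Approximation ratio · Trimmed $l_1$-norm

**Mathematics Subject Classification** 15A69 · 90C26 · 90C31

## 1 Introduction

A tensor of order $k$ and dimension $n$ has $n^k$ coordinates, and how many of them vanish depends on the bases in use. For a matrix, the singular value decomposition (SVD) supplies the most economical orthonormal bases. For higher orders, an expansion in products of orthonormal basis vectors is called a *strongly orthogonal decomposition*, following Franc [6] and Kolda [10]. Its *length* is the number of nonzero terms, and the least length is the *strongly orthogonal rank*.

Hu [9] expressed this rank as the optimal value of

$$
\min\ f(\mathcal B)\quad\text{s.t.}\quad (U^{(1)},\dots,U^{(k)})\cdot\mathcal A=\mathcal B,\qquad U^{(i)}\in\mathbb O(n_i)\ \text{ for all } i, \tag{1}
$$

with $f$ the $l_0$-norm. He then took the $l_1$-norm for $f$ and designed an augmented Lagrangian method for the resulting problem. His article closes by asking for a theory of the exactness of the $l_1$-norm and for a study of other surrogates. We consider all the candidates at once: *how close to the strongly orthogonal rank can the minimizers of (1) be, if we are free to choose any continuous function $f$?*

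There are three reasons for asking. First, neighbouring problems suggest an optimistic answer. For matrices the $l_1$-norm in (1) is exact [16], and $l_0$-regularized least squares has an exact continuous reformulation [13].

Second, the question separates the loss caused by the model from the loss caused by the solver. We grant an oracle for global minimization and allow $f$ to be arbitrarily complicated. No improvement of algorithms can remove a loss that remains under these conditions.

Third, the question concerns well-posedness. In contrast to low rank approximation [5], problem (1) always has a solution, but existence says nothing about stability. The minimizers of a continuous surrogate form a closed set that meets every orbit, and every such set arises in this way (cf. Sect. 2.2). We are therefore asking how much length it costs to select decompositions in a way that survives limits.

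Besides [9], the closest earlier work is that of Zhou, Zhang and Feng [16]. They minimize separable functions over group orbits, recover the SVD, and identify some optimal tensors through flattenings. For linear models, there are examples where $l_p$-penalties miss the sparsest solution [11], statistical lower bounds for separable penalties [15], and NP-hardness results for concave penalties [4]. Each of these treats a prescribed family of penalties. To our knowledge, no lower bound covering all continuous surrogates in (1) was known, and the worst-case ratio had not been determined even for the $l_1$-norm.

Our contributions are the following. Asymptotic notation refers to fixed $k\ge 3$ and $n\to\infty$.

(1) A tensor space has an exact continuous surrogate if and only if it is a space of matrices. In every other space, each surrogate already fails at a tensor of strongly orthogonal rank at most four (Theorem 3.1).

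(2) On tensors of full multilinear rank in $\otimes^k\mathbb R^n$, the best worst-case approximation ratio of a continuous surrogate is $\Theta(n^{(k-1)/2})$ (Theorem 4.1). More precisely, a surrogate either has a minimizer of length $\Omega(n^{(k+1)/2})$ for the unit tensor, or has only minimizers of length $\Omega(n^k)$ for some nearby tensor of strongly orthogonal rank $O(n^{(k+1)/2})$ (Theorem 4.2).

(3) On the same class, the $l_1$-norm has ratio $\Theta(n^{k-1})$, which is the order guaranteed by an arbitrary choice of bases. The same holds for every continuous surrogate that is exact whenever the strongly orthogonal rank equals the rank of the mode-1 flattening (Theorem 5.1).

The lower bounds share one mechanism. A tensor may have a short decomposition and a longer one in quite different bases. We add a small perturbation that is sparse in the bases of the longer decomposition. If the surrogate insists on short decompositions of the original tensor, then continuity keeps its minimizers close to their bases, where the perturbation is dense. The main difficulty, in (2), is to find one family of perturbations that defeats all short decompositions simultaneously, however their bases are adjusted.

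Section 2 collects preliminaries. Sections 3, 4 and 5 treat the three contributions in turn, and Sect. 6 concludes. Two technical proofs are given in Appendices A and B.

## 2 Preliminaries

All tensors are real and have order $k\geq2$. We write $[n]:=\{1,\dots,n\}$. An element of $[n_1]\times\cdots\times[n_k]$ is a *cell*. The *support* of a tensor $\mathcal B$ is the set of cells where it is nonzero, and $\|\mathcal B\|_0$ is the size of the support. The Euclidean norm is $\|\mathcal B\|$. For a matrix $V$, the submatrix with row set $Y$ and column set $J$ is $V[Y,J]$.

### 2.1 Matrix-tensor multiplication and cores

Let $\mathbb G:=\mathbb O(n_1)\times\cdots\times\mathbb O(n_k)$. An element $\mathbb U=(U^{(1)},\dots,U^{(k)})$ of this compact group acts on $\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_k}$ by

$$
(\mathbb U\cdot\mathcal A)_{y_1\dots y_k}=\sum_{x_1,\dots,x_k}u^{(1)}_{y_1x_1}\cdots u^{(k)}_{y_kx_k}\,a_{x_1\dots x_k}.
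$$

The matrix of this linear map is the Kronecker product $M(\mathbb U):=U^{(1)}\otimes\cdots\otimes U^{(k)}$, whose rows and columns are indexed by cells.

We call $\mathcal B=\mathbb U\cdot\mathcal A$ a *core* of $\mathcal A$, and $\|\mathcal B\|_0$ its *length*. By [9, Proposition 2.1],

$$
\operatorname{rank}_{\rm SO}(\mathcal A)=\min_{\mathbb U\in\mathbb G}\|\mathbb U\cdot\mathcal A\|_0 .
$$

The mode-$i$ flattening $\mathcal A^{(\mathrm f,i)}$ has rows indexed by the $i$-th subscript and columns indexed by the other subscripts. Its singular values are the same for all cores. Hence its rank is at most $\operatorname{rank}_{\rm SO}(\mathcal A)$.

A tensor has *full multilinear rank* if all its flattenings have full row rank. This is an open condition. For such a tensor in $\otimes^k\mathbb R^n$ and any of its cores $\mathcal B$,

$$
n\le\operatorname{rank}_{\rm SO}(\mathcal A)\le\|\mathcal B\|_0\le n^k. \tag{2}
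$$

An example is the *unit tensor* $\mathcal I:=\sum_{j=1}^n\mathbf e_j^{\otimes k}$, whose strongly orthogonal rank is $n$.

### 2.2 Surrogates and their minimizers

A *surrogate* is any continuous real function $f$ on the tensor space. It may depend on the dimensions, and it need not be separable, symmetric or homogeneous. Let $\operatorname{Sol}_f(\mathcal A)$ be the nonempty set of cores of $\mathcal A$ at which $f$ is least.

We say that $f$ is *exact at* $\mathcal A$ if every member of $\operatorname{Sol}_f(\mathcal A)$ has length $\operatorname{rank}_{\rm SO}(\mathcal A)$. On $\otimes^k\mathbb R^n$, the *approximation ratio* of $f$ is

$$
\alpha(f):=\max\left\{\frac{\|\mathcal B\|_0}{\operatorname{rank}_{\rm SO}(\mathcal A)}\ :\ \mathcal A\text{ has full multilinear rank},\ \mathcal B\in\operatorname{Sol}_f(\mathcal A)\right\}.
$$

Both definitions must take every minimizer into account, since otherwise a constant function would be exact. By (2), $\alpha(f)\le n^{k-1}$ for every $f$.

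We will use continuity through the following standard fact.

**Proposition 2.1** (Closedness) *Let $f$ be a surrogate, let $\mathcal A_s\to\mathcal A$, and let $\mathbb U_s\cdot\mathcal A_s\in\operatorname{Sol}_f(\mathcal A_s)$. Along a subsequence, these cores have a common support $T$ and $\mathbb U_s$ converges to some $\mathbb U$. The core $\mathbb U\cdot\mathcal A$ lies in $\operatorname{Sol}_f(\mathcal A)$, and its support is contained in $T$.*

*Proof* The group is compact, and there are finitely many supports. For each $\mathbb V\in\mathbb G$, pass to the limit in $f(\mathbb U_s\cdot\mathcal A_s)\le f(\mathbb V\cdot\mathcal A_s)$. □

In particular, the union of all the sets $\operatorname{Sol}_f(\mathcal A)$ is closed and meets every orbit. Conversely, every closed set that meets every orbit arises in this way, with $f$ the distance to that set.

### 2.3 Separable surrogates

Call $\mathcal A$ *matrix-like* if $\operatorname{rank}_{\rm SO}(\mathcal A)=\operatorname{rank}\mathcal A^{(\mathrm f,1)}$. All matrices and all tensors with a diagonal core are matrix-like. The next argument follows the concavity and flattening approach of [16].

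**Proposition 2.2** (Exactness at Matrix-like Tensors) *Let $f(\mathcal B)=\sum_x\phi(|b_x|)$, where $\phi$ is continuous, $\phi(0)=0$, and $\psi(s):=\phi(\sqrt s)$ is strictly concave on $[0,\rho^2]$. Then $f$ is exact at every matrix-like tensor $\mathcal A$ with $\|\mathcal A\|\le\rho$.*

*Proof* Let $B$ be the mode-1 flattening of a core $\mathcal B$, and let $G=BB^{\mathsf T}$. The eigenvalues $\lambda_j$ of $G$ do not depend on the core. We have

$$
f(\mathcal B)\ \ge\ \sum_i\psi(g_{ii})\ \ge\ \sum_j\psi(\lambda_j).
$$

The first inequality is the strict subadditivity of $\psi$. It is an equality exactly when each row of $B$ has at most one nonzero entry. The second is Jensen's inequality applied to $g_{ii}=\sum_jo_{ij}^2\lambda_j$, where $(o_{ij})$ is an orthogonal matrix of eigenvectors. It is an equality exactly when each coordinate vector is an eigenvector, that is, when $G$ is diagonal.

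Thus both equalities hold exactly when $B$ has at most one nonzero entry in each row and each column. This is equivalent to $\|\mathcal B\|_0=\operatorname{rank}B$. A matrix-like tensor has such cores, so they are precisely its minimizers. □

For $\phi(t)=t^p$ with $0<p<2$, every $\rho$ is allowed. Some $\rho>0$ is allowed for every continuous, concave, nondecreasing and nonzero $\phi$ with $\phi(0)=0$, because such a function is strictly increasing near zero. This covers the logarithmic, capped $l_1$, SCAD and minimax concave penalties.

## 3 Exact surrogates

In this section, we determine the spaces that have an exact surrogate. The starting point is a well-known tensor with decompositions of lengths two and four (cf. [12, Eq. (1)]).

**Theorem 3.1** (Exactness) *The space $\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_k}$ has a surrogate that is exact at every tensor if and only if at most two of the $n_i$ exceed one. In all other cases, every surrogate fails to be exact at some tensor of strongly orthogonal rank at most four.*

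*Proof* If at most two dimensions exceed one, list those modes first. Every tensor is then matrix-like by the SVD, and the $l_1$-norm is exact by Proposition 2.2.

Now let $n_1,n_2,n_3\ge2$. Write $xyz$ for the cell $(x,y,z,1,\dots,1)$ and $\mathbf e_{xyz}$ for the corresponding coordinate tensor. Set

$$
\mathcal P_t:=(1+t)\mathbf e_{111}+\mathbf e_{122}+\mathbf e_{212}+\mathbf e_{221},\qquad t\ge0 .
$$

Omitting the factors $\mathbf e_1$ in modes $4,\dots,k$, we have

$$
\mathcal P_0=\tfrac12(\mathbf e_1+\mathbf e_2)^{\otimes3}+\tfrac12(\mathbf e_1-\mathbf e_2)^{\otimes3},
$$

so $\operatorname{rank}_{\rm SO}(\mathcal P_0)=2$. For $i=1,2,3$, the Gram matrix of the rows of $\mathcal P_t^{(\mathrm f,i)}$ is $\operatorname{diag}(2+\delta,2,0,\dots,0)$, where $\delta=2t+t^2$.

Suppose that $f$ is exact at every $\mathcal P_t$. Take $t_s\downarrow0$ and $\mathcal B_s=\mathbb U_s\cdot\mathcal P_{t_s}\in\operatorname{Sol}_f(\mathcal P_{t_s})$. By Proposition 2.1, we may assume that $\mathbb U_s\to\mathbb U$, that the $\mathcal B_s$ have a common support $T$ with $|T|\le4$, and that $\mathcal B:=\mathbb U\cdot\mathcal P_0$ has two nonzero entries. The flattening ranks show that these two cells differ in precisely the first three coordinates. We make no further use of $f$, so we may permute indices and take the cells to be $111$ and $222$.

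Fix $i\le3$. The contraction of $\mathcal P_0$ with $\mathbf e_1$ in mode $i$ has rank two. Hence so does the contraction of $\mathcal B$ with $U^{(i)}\mathbf e_1$. It follows that the first two entries of $U^{(i)}\mathbf e_1$ are nonzero. Put $\mathbf q_s^{(i)}:=U_s^{(i)}\mathbf e_1$, and let $\pi_{i,s}$ be the product of its first two entries. Then $\pi_{i,s}$ has a nonzero limit.

Let $G_s^{(i)}$ be the Gram matrix of the rows of $\mathcal B_s^{(\mathrm f,i)}$. Its simple eigenvalue $2+\delta_s$ has the eigenvector $\mathbf q_s^{(i)}$. So $G_s^{(i)}$ is not diagonal for large $s$. Consequently $T$ contains two cells that differ only in coordinate $i$.

Choose one such pair for each $i\le3$, and regard the pairs as edges of a graph on $T$. They form no cycle, because a coordinate cannot change exactly once around a cycle. As $|T|\le4$, they form a spanning tree. The path from $111$ to $222$ must use all three edges. After reordering the first three modes, we obtain

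$$
T=\{111,\ 211,\ 221,\ 222\}.
$$

Let $a_0,a_1,a_2,a_3$ be the entries of $\mathcal B_s$ at these cells, in this order. The matrix $G_s^{(i)}$ vanishes outside its leading $2\times2$ block. Therefore

$$
G_s^{(i)}=\operatorname{diag}(2,2,0,\dots,0)+\delta_s\,\mathbf q_s^{(i)}(\mathbf q_s^{(i)})^{\mathsf T}.
$$

Comparing the $(1,2)$ entries gives $a_{i-1}a_i=\delta_s\pi_{i,s}$ for $i=1,2,3$. Evaluating $a_0a_1a_2a_3$ in two ways and dividing by $\delta_s$ yields

$$
a_0a_3\,\pi_{2,s}=\delta_s\,\pi_{1,s}\pi_{3,s}.
$$

The left side has a nonzero limit and the right side tends to zero, a contradiction. □

## 4 The optimal approximation ratio

In this section, $k\ge3$ is fixed and the space is $\otimes^k\mathbb R^n$. All constants depend only on $k$.

### 4.1 Main results

Let $\tau_R(\mathcal B)$ be the sum of the absolute values of the entries of $\mathcal B$, with the $R$ largest left out. This is the *trimmed $l_1$-norm* [1,2,7]. It is continuous, and it vanishes exactly when $\|\mathcal B\|_0\le R$.

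**Theorem 4.1** (Optimal Ratio) *For each $k\ge3$ there is $c_k>0$ such that, for all sufficiently large $n$,*

$$
c_k\,n^{(k-1)/2}\ \le\ \min_f\alpha(f)\ \le\ n^{(k-1)/2},
$$

*where $f$ ranges over all surrogates on $\otimes^k\mathbb R^n$. The upper bound holds for $f=\tau_R$ with $R=\lfloor n^{(k+1)/2}\rfloor$.*

The lower bound comes from the following more precise statement.

**Theorem 4.2** (Instability at the Unit Tensor) *For each $k\ge3$ there are $c,C>0$ such that, for all sufficiently large $n$, every surrogate $f$ on $\otimes^k\mathbb R^n$ has at least one of the following properties.*

(a) *Some member of $\operatorname{Sol}_f(\mathcal I)$ has length greater than $c\,n^{(k+1)/2}$.*

(b) *Arbitrarily close to $\mathcal I$ there is a tensor $\mathcal A$ with $\operatorname{rank}_{\rm SO}(\mathcal A)\le Cn^{(k+1)/2}$ such that every member of $\operatorname{Sol}_f(\mathcal A)$ has length greater than $c\,n^k$.*

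*Proof of Theorem 4.1* Tensors close to $\mathcal I$ have full multilinear rank, so Theorem 4.2 gives the lower bound with $c_k=\min\{c,c/C\}$.

For the upper bound, let $\mathcal A$ have full multilinear rank, and put $r=\operatorname{rank}_{\rm SO}(\mathcal A)\geq n$. If $r\le R$, then the minimum of $\tau_R$ over the cores is zero. Every minimizer then has length at most $R\le n^{(k-1)/2}r$. If $r>R$, then $r>n^{(k+1)/2}$, and every core has length at most $n^k<n^{(k-1)/2}r$. □

The rest of this section proves Theorem 4.2.

### 4.2 A long core of the unit tensor

Define

$$
h:=\lfloor k/2\rfloor,\qquad K:=\binom kh,\qquad b:=\left\lfloor \frac{n^{(k-1)/(2h)}}{K}\right\rfloor,\qquad N:=b\left\lfloor\frac n{Kb}\right\rfloor .
$$

Note that $k-h\ge2$ and $k-1\le2h$. For large $n$, we have $16h\le b\le n/K$ and

$$
\frac n{2K}\le N\le\frac nK,\qquad (2K)^{-h}n^{(k-1)/2}\le b^h\le n^{(k-1)/2}. \tag{3}
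$$

For each $h$-element set $H\subset[k]$, choose a set $X_H\subset[n]$ of size $N$, with these $K$ sets pairwise disjoint. Divide each $X_H$ into *blocks* of size $b$.

Fix $Q\in\mathbb O(b)$ all of whose minors are nonzero. Such a matrix exists: each minor is an analytic function on the connected manifold of rotations, and it is nonzero at a suitable signed permutation matrix.

For $i\in[k]$, let $W^{(i)}\in\mathbb O(n)$ act as $Q$ on each block of each $X_H$ with $i\in H$, and as the identity on all other coordinates. Put

$$
\mathcal Z:=\mathbb W\cdot\mathcal I=\sum_{j=1}^nW^{(1)}\mathbf e_j\otimes\cdots\otimes W^{(k)}\mathbf e_j .
$$

Each summand has at most $b^h$ nonzero entries. Thus

$$
\|\mathcal Z\|_0\le nb^h\le n^{(k+1)/2}. \tag{4}
$$

We next describe the changes of basis that can shorten $\mathcal Z$ substantially. Set

$$
\gamma:=\frac1{16h},\qquad \eta:=\frac1{8hK}.
$$

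Two vectors $\mathbf u,\mathbf u'\in\mathbb R^n$ form a *spread pair* if there are sets $P,P'\subset[n]$, each of size at least $\gamma b$, such that

$$
u_pu'_{p'}-u_{p'}u'_p\ne0\quad\text{for all }p\in P,\ p'\in P'. \tag{5}
$$

A matrix in $\mathbb O(n)$ is *mixing* if every set of at least $(1-\eta)n$ of its rows contains a spread pair.

**Proposition 4.3** (Shortening Requires Mixing) *There is $c_1>0$ such that the following holds for large $n$. If $\mathbb U\in\mathbb G$ and $\|\mathbb U\cdot\mathcal Z\|_0\le c_1n^{(k+1)/2}$, then at least $h$ of the matrices $U^{(i)}$ are mixing.*

The proof is in Appendix A.

### 4.3 Sparse perturbations

For a set $S$ of cells, let $\mathbb R^S$ be the space of tensors with support contained in $S$. Write $T^c:=[n]^k\setminus T$ and

$$
g:=\dim\mathbb G=kn(n-1)/2 .
$$

For $\mathcal A\in\mathbb R^S$, the support of $\mathbb U\cdot\mathcal A$ is contained in $T$ exactly when $M(\mathbb U)[T^c,S]\,\mathcal A=0$. The next two propositions bound the number of independent equations in this system from opposite sides.

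**Proposition 4.4** (Choice of the Support) *There are $C,\epsilon>0$ such that, for large $n$, there is a set $S$ of at most $Cn^{(k+1)/2}$ cells that contains the support of $\mathcal Z$ and has the following property. If $\mathbb U\in\mathbb G$ has at least $h$ mixing components and $|T|\le\epsilon n^k$, then*

$$
\operatorname{rank}M(\mathbb U)[T^c,S]>g .
$$

The proof is in Appendix B.

**Proposition 4.5** (Generic Coefficients) *For every set $S$ of cells, there is a dense subset $\Omega$ of $\mathbb R^S$ with the following property. If $\mathcal A\in\Omega$, $\mathbb U\in\mathbb G$, and $T$ is the support of $\mathbb U\cdot\mathcal A$, then $\operatorname{rank}M(\mathbb U)[T^c,S]\le g$.*

*Proof* We use three facts about semi-algebraic sets [3, Sects. 2.8 and 9.3]. Projection does not increase dimension. A set that projects into a $g$-dimensional set with fibres of dimension at most $d$ has dimension at most $g+d$. A subset of $\mathbb R^m$ of dimension less than $m$ is nowhere dense.

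For each $T$, consider the semi-algebraic set

$$
\Sigma_T:=\{(\mathbb U,\mathcal A)\in\mathbb G\times\mathbb R^S:\ \operatorname{rank}M(\mathbb U)[T^c,S]>g,\ \ M(\mathbb U)[T^c,S]\,\mathcal A=0\}.
$$

Its nonempty fibres over $\mathbb G$ are linear spaces of dimension at most $|S|-g-1$. So $\dim\Sigma_T<|S|$, and the projection of $\Sigma_T$ to $\mathbb R^S$ is nowhere dense. Let $\Omega$ be the complement of the union of these finitely many projections. □

### 4.4 Proof of Theorem 4.2

Take $c_1$ from Proposition 4.3, take $S,C,\epsilon$ from Proposition 4.4, and take $\Omega$ from Proposition 4.5. Put $c:=\min\{c_1,\epsilon\}$, and suppose that (a) fails.

We claim that, for every $\mathcal A\in\Omega$ close enough to $\mathcal Z$, all members of $\operatorname{Sol}_f(\mathcal A)$ have length greater than $\epsilon n^k$. Otherwise there are $\mathcal A_s\in\Omega$ with $\mathcal A_s\to\mathcal Z$ and minimizers $\mathbb U_s\cdot\mathcal A_s$ of length at most $\epsilon n^k$. By Proposition 2.1, we may assume that these minimizers have a common support $T$, that $\mathbb U_s\to\mathbb U$, and that

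$$
\mathbb U\cdot\mathcal Z\in\operatorname{Sol}_f(\mathcal Z)=\operatorname{Sol}_f(\mathcal I).
$$

Since (a) fails, Proposition 4.3 shows that $\mathbb U$ has at least $h$ mixing components. Proposition 4.4 then gives $\operatorname{rank}M(\mathbb U)[T^c,S]>g$. Matrix rank is lower semicontinuous, so $\operatorname{rank}M(\mathbb U_s)[T^c,S]>g$ for large $s$. This contradicts $\mathcal A_s\in\Omega$ and proves the claim.

Since $\mathcal Z\in\mathbb R^S$, the set $\Omega$ has points arbitrarily close to $\mathcal Z$. Each has strongly orthogonal rank at most $|S|\le Cn^{(k+1)/2}$. Applying $\mathbb W^{-1}$ moves these points close to $\mathcal I$ without changing their sets of cores. Hence (b) holds. □

## 5 The $l_1$-norm and related surrogates

The surrogate $\tau_R$ of Theorem 4.1 does not distinguish between cores of length at most $R$. The usual surrogates are more selective, as Proposition 2.2 shows. In this section, we prove that their exactness at matrix-like tensors forces the worst possible order of the ratio.

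**Theorem 5.1** (The Cost of Exactness) *Let $k\ge3$ and $p:=\lfloor(n-1)/(k-1)\rfloor\ge3$. Let $f$ be a surrogate on $\otimes^k\mathbb R^n$ that is exact at all matrix-like tensors in some neighbourhood of the origin. Then there is a tensor $\mathcal A$ of full multilinear rank such that*

$$
\operatorname{rank}_{\rm SO}(\mathcal A)\le4n\qquad\text{and}\qquad\|\mathcal B\|_0\ge p^k/9\ \text{ for all }\mathcal B\in\operatorname{Sol}_f(\mathcal A).
$$

*In particular, $p^k/(36n)\le\alpha(f)\le n^{k-1}$. This applies to the $l_1$-norm and to every surrogate in Proposition 2.2 with $\rho>0$.*

*Proof* The proof has three parts.

*Part I. A family with short cores.* For $2\le i\le k$ and $j\in[p]$, let $\sigma_{ij}:=(i-2)p+j$. Define

$$
\mathcal D:=\sum_{i=2}^k\sum_{j=1}^p\sigma_{ij}\ \mathbf e_{\sigma_{ij}}\otimes\mathbf z_{ij},
$$

where $\mathbf z_{ij}$ is the coordinate tensor in modes $2,\dots,k$ that has factor $\mathbf e_j$ in mode $i$ and factor $\mathbf e_n$ in all the others. The $\mathbf z_{ij}$ are distinct because $p<n$. So $\mathcal D$ is matrix-like, and its mode-1 flattening has the distinct nonzero singular values $1,\dots,(k-1)p$. The conclusion is unaffected by replacing $f$ with $\mathcal B\mapsto f(\lambda\mathcal B)$ for $\lambda>0$. We may therefore assume that $f$ is exact at $\mathcal D$.

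Apply the Gram–Schmidt process to the vectors $(1^a,2^a,\dots,p^a)^{\mathsf T}$ for $a=0,\dots,p-1$. This gives $F=[\mathbf w_0,\dots,\mathbf w_{p-1}]\in\mathbb O(p)$. Let $\Lambda=\operatorname{diag}(1,\dots,p)$. For $a<p-1$, the vector $\Lambda\mathbf w_a$ lies in the span of $\mathbf w_0,\dots,\mathbf w_{a+1}$. Hence the symmetric matrix $F^{\mathsf T}\Lambda F$ is tridiagonal, which is the classical three-term recurrence. Moreover, $\mathbf w_0$ has no zero entry, and all $3\times3$ minors of $[\mathbf w_0,\mathbf w_1,\mathbf w_2]$ are nonzero multiples of Vandermonde determinants.

Identify $\mathbb R^p$ with the first $p$ coordinates of $\mathbb R^n$, and set

$$
\mathcal E:=\sum_{a=0}^2\mathbf w_0\otimes\mathbf w_a\otimes\mathbf w_a\otimes\mathbf w_0^{\otimes(k-3)} .
$$

Apply $F^{\mathsf T}$ to each of the first $k-1$ consecutive groups of $p$ coordinates in mode 1, and to the first $p$ coordinates in every other mode. The $i$-th part of $\mathcal D$ is the matrix $\Lambda+(i-2)pI$ in modes $1$ and $i$, and it becomes tridiagonal. The tensor $\mathcal E$ becomes a sum of three coordinate tensors. So, for every $t$, the tensor $\mathcal D+t\mathcal E$ has a core $\mathcal C_t$ with

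$$
\|\mathcal C_t\|_0\le3(k-1)p+3\le3n .
$$

*Part II. The minimizers are long.* We claim that, for all small $t>0$, every member of $\operatorname{Sol}_f(\mathcal D+t\mathcal E)$ has length at least $p^k/9$. Otherwise there are $t_s\downarrow0$ and minimizers $\mathbb U_s\cdot(\mathcal D+t_s\mathcal E)$ of smaller length. By Proposition 2.1, we may assume that $\mathbb U_s\to\mathbb U$ with $\mathbb U\cdot\mathcal D\in\operatorname{Sol}_f(\mathcal D)$.

By exactness, the mode-1 flattening of $\mathbb U\cdot\mathcal D$ has at most one nonzero entry in each row and column. Its nonzero singular values are distinct, so the corresponding singular vectors are signed coordinate vectors. These singular vectors are $U^{(1)}\mathbf e_{\sigma_{ij}}$ and $(U^{(2)},\dots,U^{(k)})\cdot\mathbf z_{ij}$. It follows that $U^{(i)}\mathbf e_j$ is a signed coordinate vector for all $i\in[k]$ and $j\in[p]$.

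Multiplying the $\mathbb U_s$ on the left by fixed signed permutations does not change lengths. We may thus assume that $U^{(i)}\mathbf e_j=\mathbf e_j$ for these $i$ and $j$. Then $\mathbb U_s\cdot\mathcal E\to\mathcal E$.

A *window* of a tensor is a $3\times3$ matrix obtained by choosing three indices from $[p]$ in each of modes 2 and 3, and one index from $[p]$ in every other mode. By Part I, all windows of $\mathcal E$ are nonsingular. So are all windows of $\mathbb U_s\cdot\mathcal E$ for large $s$.

On the other hand, each term of $\mathcal D$ has the factor $\mathbf e_n$ in mode 2 or in mode 3. Every slice of $\mathbb U_s\cdot\mathcal D$ in these two modes therefore has the form

$$
(U_s^{(2)}\mathbf e_n)\,\mathbf x^{\mathsf T}+\mathbf y\,(U_s^{(3)}\mathbf e_n)^{\mathsf T},
$$

and has rank at most two. Consequently no window of $\mathbb U_s\cdot(\mathcal D+t_s\mathcal E)$ is zero. Each cell of $[p]^k$ lies in the same number of windows, so at least $p^k/9$ entries are nonzero. This contradiction proves the claim.

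*Part III. Full multilinear rank.* Fix $t$ as in Part II, and put $\mathcal A:=\mathcal C_t+\mu\mathcal I$. This tensor has at most $4n$ nonzero entries. Each of its flattenings has an $n\times n$ minor that is a monic polynomial in $\mu$, so it has full multilinear rank for all but finitely many $\mu$. By Part II and Proposition 2.1, all its minimizers have length at least $p^k/9$ when $\mu$ is small. □

## 6 Conclusions

Replacing the $l_0$-norm in (1) by a continuous function can be done without loss for matrices, and for no other format. On cubical tensors of fixed order $k\ge3$ and full multilinear rank, the unavoidable worst-case loss has order $n^{(k-1)/2}$, while the loss of the $l_1$-norm has order $n^{k-1}$. For third order tensors these factors are $n$ and $n^2$. These are worst-case statements about global minimizers. They do not conflict with the good performance reported in [9], and we do not claim that the trimmed $l_1$-norm can be minimized efficiently.

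Two issues remain open. The first is the optimal exponent when tensors of deficient multilinear rank are admitted. The lower bound $c_kn^{(k-1)/2}$ still applies, and the proof of Theorem 4.1 with $R=\lfloor n^{k/2}\rfloor$ gives the upper bound $n^{k/2}$ for all nonzero tensors. We have not closed this gap. The second is the regime of fixed dimension and growing order, for which our quantitative bounds give no information.

## Appendix A. Proof of Proposition 4.3

The first lemma shows that short cores of the unit tensor come from matrices with sparse columns.

**Lemma A.1** *For every $\mathbb V\in\mathbb G$ and every $H\subset[k]$ with $|H|\le k-2$,*

$$
\|\mathbb V\cdot\mathcal I\|_0\ \ge\ \sum_{j=1}^n\prod_{i\in H}\|V^{(i)}\mathbf e_j\|_0 .
$$

*Proof* Fix the subscripts $y_i$ for $i\in H$. The resulting subtensor of $\mathbb V\cdot\mathcal I$ is

$$
\sum_{j=1}^n\lambda_j\bigotimes_{i\notin H}V^{(i)}\mathbf e_j,\qquad\lambda_j=\prod_{i\in H}v^{(i)}_{y_ij}.
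$$

It has order at least two, and its factors are orthonormal in each mode. The rank of each of its flattenings is thus the number of nonzero $\lambda_j$, and it has at least that many nonzero entries. Sum over all choices of the $y_i$. □

Let $\theta:=1/(32h)$. Call a column *light* if it has at most $\theta b$ nonzero entries. The second lemma uses the familiar passage from nonvanishing minors to an uncertainty principle (cf. [14]).

**Lemma A.2** *Let $H\subset[k]$ have $h$ elements, let $i\in H$ and $U\in\mathbb O(n)$, and put $V=UW^{(i)}$. If at least $N/(2h)$ of the columns of $V$ indexed by $X_H$ are light, then $U$ is mixing.*

*Proof* Let $J\subset X_H$ index these light columns, and let $Y\subset[n]$ satisfy $|Y|\ge(1-\eta)n$. The columns of $V$ are independent, and $\eta n\le N/(4h)$ by (3). Hence

$$
\operatorname{rank}V[Y,J]\ge|J|-\eta n\ge\frac N{4h}.
$$

The set $X_H$ consists of $N/b$ blocks. So there is a block $\beta$ such that $J_\beta:=J\cap\beta$ satisfies

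$$
|J_\beta|\ge\operatorname{rank}V[Y,J_\beta]\ge\frac b{4h}.
$$

The columns in $J_\beta$ contain at most $\theta b|J_\beta|$ nonzero entries in total. Thus at most $4\theta b=b/(8h)$ rows have more than $|J_\beta|/4$ nonzero entries in these columns. After those rows are deleted, $V[Y,J_\beta]$ still has rank at least $b/(8h)\ge2$. Choose two remaining rows $y,y'\in Y$ that are independent on $J_\beta$. They both vanish on a set $J'\subset J_\beta$ with

$$
|J'|\ge|J_\beta|/2\ge2\gamma b .
$$

Let $\mathbf u,\mathbf u'$ be the rows $y,y'$ of $U$, and let $\mathbf z$ be any nontrivial linear combination of them. The restriction of the row vector $\mathbf zW^{(i)}$ to $\beta$ is $\mathbf z|_\beta\,Q$. It is nonzero, and it vanishes on $J'$. If $\mathbf z|_\beta$ had $d\le|J'|$ nonzero entries, then $d\ge1$ and some $d\times d$ minor of $Q$ would vanish. We conclude that

$$
\|\mathbf z\|_0>2\gamma b. \tag{6}
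$$

Now consider the indices $p$ with $(u_p,u'_p)\ne(0,0)$, and group them into classes according to the line in $\mathbb R^2$ that this vector spans. By (6), more than $2\gamma b$ of these indices lie outside any one class. Form $P$ by adding whole classes until $|P|\ge\gamma b$ for the first time, and let $P'$ be the union of the remaining classes. The classes added before the last one contain fewer than $\gamma b$ indices, so $|P'|>\gamma b$. Vectors from different classes are independent, which gives (5). Thus $\mathbf u,\mathbf u'$ form a spread pair. □

*Proof of Proposition 4.3* Take $c_1:=\theta^h(2K)^{-h}/(4K)$, and put $V^{(i)}:=U^{(i)}W^{(i)}$. By the hypothesis and (3),

$$
\|\mathbb V\cdot\mathcal I\|_0=\|\mathbb U\cdot\mathcal Z\|_0\le\tfrac12N(\theta b)^h .
$$

Fix an $h$-element set $H\subset[k]$. By Lemma A.1, at most $N/2$ indices $j$ satisfy $\|V^{(i)}\mathbf e_j\|_0>\theta b$ for all $i\in H$. Hence, for some $i\in H$, at least $N/(2h)$ of the columns of $V^{(i)}$ indexed by $X_H$ are light. By Lemma A.2, $U^{(i)}$ is mixing.

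So every set of $h$ modes contains a mode whose matrix is mixing. The number of such modes is therefore at least $k-h+1\ge h$. □

## Appendix B. Proof of Proposition 4.4

*Part I. Construction of $S$.* Let $\kappa:=\gamma^{-1}\ln(40h)$ and $m:=\lceil\kappa n/b\rceil$. For each $h$-element set $H\subset[k]$, each $x\in[n]^{[k]\setminus H}$ and each $i\in H$, draw $m$ uniform elements of $[n]$. All draws are independent. Let $D_i(H,x)$ be the set of elements drawn.

Fix $H$ and sets $P_i,P'_i\subset[n]$ of size at least $\gamma b$, for $i\in H$. Call $x$ *good* for these data if $D_i(H,x)$ meets both $P_i$ and $P'_i$ for every $i\in H$. The probability that $x$ is not good is at most

$$
2h(1-\gamma b/n)^m\le2h\,e^{-\gamma\kappa}=\tfrac1{20}.
$$

Hoeffding's inequality [8] states that an average of $L$ independent indicator variables exceeds its mean by $t$ with probability at most $e^{-2t^2L}$. So the probability that more than a tenth of the $x$ are not good is at most $\exp(-n^{k-h}/200)$.

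There are at most $K4^{hn}$ choices of the data, and $k-h\ge2$. For large $n$, we can therefore fix the sets $D_i(H,x)$ so that *for every choice of the data, at least nine tenths of the $x$ are good*.

Let $S$ be the union of the support of $\mathcal Z$ and all the sets

$$
\{x\}\times\prod_{i\in H}D_i(H,x),
$$

with each coordinate placed in its own mode. Since $m\le(\kappa+1)n/b$, it follows from (3) and (4) that

$$
|S|\le n^{(k+1)/2}+K(\kappa+1)^h\frac{n^k}{b^h}\le Cn^{(k+1)/2},\qquad C:=1+K\big(2K(\kappa+1)\big)^h .
$$

*Part II. Choice of rows.* Put $\epsilon:=\eta^h/10$. Let $|T|\le\epsilon n^k$, and let $U^{(i)}$ be mixing for all $i$ in an $h$-element set $H$. To simplify notation, take $H=[h]$.

We choose two-element sets $Y_1,\dots,Y_h\subset[n]$ successively. We require that $Y_i$ index a spread pair of rows of $U^{(i)}$, and that $T$ have density at most $\epsilon/\eta^i$ in

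$$
\Gamma_i:=Y_1\times\cdots\times Y_i\times[n]^{k-i}.
$$

The density condition holds for $\Gamma_0=[n]^k$. Given $\Gamma_{i-1}$, divide it into $n$ slices according to coordinate $i$. By Markov's inequality, $T$ has density at most $\epsilon/\eta^i$ in at least $(1-\eta)n$ of these slices. Since $U^{(i)}$ is mixing, the corresponding rows contain a spread pair, and we let $Y_i$ index it. At the end,

$$
|T\cap\Gamma_h|\le\tfrac1{10}\,2^hn^{k-h}. \tag{7}
$$

*Part III. The rank estimate.* Let $P_i,P'_i$ be the sets in (5) for the pair indexed by $Y_i$. Multiply $M(\mathbb U)[\Gamma_h,S]$ on the left by the inverse of $I_{2^h}\otimes U^{(h+1)}\otimes\cdots\otimes U^{(k)}$. This preserves the rank, and the result consists of the columns indexed by $S$ of

$$
U^{(1)}[Y_1,[n]]\otimes\cdots\otimes U^{(h)}[Y_h,[n]]\otimes I_{n^{k-h}} .
$$

After reordering rows and columns, this matrix is block diagonal, with one block of $2^h$ rows for each $x\in[n]^{k-h}$.

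If $x$ is good, choose $p_i\in P_i\cap D_i(H,x)$ and $p'_i\in P'_i\cap D_i(H,x)$ for each $i\le h$. The block of $x$ then contains the submatrix

$$
\bigotimes_{i=1}^hU^{(i)}[Y_i,\{p_i,p'_i\}],
$$

which is nonsingular by (5). By Part I,

$$
\operatorname{rank}M(\mathbb U)[\Gamma_h,S]\ge\tfrac9{10}\,2^hn^{k-h}.
$$

Deleting the rows indexed by $T$ and using (7), we obtain

$$
\operatorname{rank}M(\mathbb U)[T^c,S]\ \ge\ \tfrac45\,2^hn^{k-h}\ \ge\ \big(h+\tfrac12\big)n^2\ \ge\ \tfrac k2\,n^2\ >\ g .
$$

Here we used $k-h\ge2$, the inequality $\frac45\,2^h\ge h+\frac12$ for integers $h\ge1$, and $k\le2h+1$. □
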